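\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\C{\mathcal{C}}
\def\St{\mathcal{S}}
\def\F{\mathcal{F}}
\def\eps{\varepsilon}
\def\re{{\rm Re}\,}
\def\im{{\rm Im}\,}

\title{Almost everywhere convergence of nonnegative\\
mean squared error estimates in one variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A density $u\in L^2(\lambda)$ on an interval or on the circle can be estimated from its
moments of order at most $d$ by the nearest nonnegative polynomial of degree at most $d$.
This polynomial solves a semidefinite program. It is known to converge to $u$ in mean
square, hence almost everywhere along a subsequence. We prove a Carleson theorem for this
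nonlinear estimate: if $\lambda$ satisfies Szeg\H{o}'s condition, then the whole sequence
converges Lebesgue-almost everywhere on every interval on which $\log u$ is integrable.
Neither $u$ nor the density of $\lambda$ needs to be continuous or bounded. On open intervals
where $u$ vanishes and $\lambda$ has a positive H\"older density, the convergence is locally
uniform. When the constraint is dropped, the same proof shows that for every Szeg\H{o} measure
$\lambda$ on an interval, the orthogonal polynomial expansion of every $u\in L^2(\lambda)$
converges Lebesgue-almost everywhere.
\end{abstract}

\section{Introduction}

Let $\lambda$ be a known reference measure and $u\in L^2(\lambda)$ an unknown density. The
moments of $u\lambda$ up to order $d$ determine the mean squared error $\int(u-p)^2d\lambda$,
up to an additive constant, for all polynomials $p$ of degree at most $d$. Henrion, Lasserre
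and Mevissen \cite{hlm} estimate $u$ by minimizing this error. Without constraints the
minimizer is a partial sum of the orthogonal expansion of $u$, and it may be negative
somewhere. They therefore also minimize over polynomials with a certificate of nonnegativity,
by semidefinite programming. Similar constrained projections are used for moment closures in
kinetic theory \cite{hauck} and in structure-preserving approximation \cite{zala}.

Both estimates converge in $L^2(\lambda)$, so that a subsequence converges almost everywhere
and almost uniformly. Remark 4 and the conclusion of \cite{hlm} speak of almost uniform
convergence without mentioning a subsequence, but this does not follow from convergence in
norm. For unconstrained trigonometric polynomials and Lebesgue measure, it is the theorem of
Carleson \cite{carleson}, with later proofs in \cite{fefferman,lacey}. That theorem was
transferred to Legendre series by Pollard \cite{pollard}, and to generalized Jacobi weights by
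Badkov \cite{badkov}. For an arbitrary measure one has the Rademacher--Menshov theorem, which
requires the coefficients of $u$ to satisfy $\sum c_k^2\log^2k<\infty$. We know of no
counterpart of Carleson's theorem for the constrained estimate. The Christoffel--Darboux
approximant of \cite{marx} does converge almost everywhere, but it uses the moments of the
graph of $u$, and $u$ is assumed continuous almost everywhere.

{\bf Motivation.} The estimate is meant to be evaluated at points, for instance to read off a
shape or the solution of a differential equation. A subsequence is of little help here, since
it depends on the unknown density. One would like to know whether enforcing nonnegativity can
spoil pointwise convergence. The linear theory does not answer this. Even for a continuous and
strictly positive density, the Fourier sums can take negative values for infinitely many $d$.
Each time, the constraint adds a combination of Dirichlet kernels whose centers and weights
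depend nonlinearly on $u$, and whose tails reach every point.

\subsection*{Contribution}

We work in one variable, with a reference measure that satisfies Szeg\H{o}'s condition.
``Almost everywhere'' always refers to Lebesgue measure.

(a) The whole sequence of nonnegative estimates converges almost everywhere on every interval
on which $\log u$ is integrable. It converges locally uniformly on open intervals where $u=0$
and $\lambda$ has a positive H\"older density. For Lebesgue measure this gives the almost
uniform convergence stated in \cite{hlm}, whenever intervals of these two kinds cover the
domain up to a null set.

(b) The unconstrained estimates converge almost everywhere for every $u\in L^2(\lambda)$. This
extends Carleson's theorem to orthogonal polynomials for all Szeg\H{o} measures on an interval,
singular parts allowed. We are not aware of an earlier proof in this generality.

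(c) The proof does not use Carleson's theorem. It rests on the observation that the
optimality conditions can be localized exactly with the Poisson kernel. Seen from a point $z$
of the upper half-plane, the minimizer solves a local problem, and the rest of the domain acts
through a single complex number. We follow this number as $z$ descends to the real axis.

The division of the descent into levels, with few relevant frequencies at each level, is
Carleson's \cite{carleson}. Replacing Bessel's inequality by a monotone energy is in the
spirit of Muscalu, Tao and Thiele \cite{mtt}. Localization of Szeg\H{o}'s theory at Lebesgue
points goes back to \cite{mnt}, and Poisson-localized entropies are studied in \cite{bessonov}.
Our use of positive and negative moments to obtain a bi-H\"older flow is borrowed from the
theory of stochastic flows \cite{kunita}. Result (b) concerns expansions. It says nothing on
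the pointwise asymptotics of the orthogonal polynomials themselves, which belong to the
nonlinear Carleson problem of \cite{mtt,bessonov,poltoratski}.

\subsection*{Outline of the paper}

Section \ref{prelim} contains the notation, the main theorem and two lemmas from potential
theory. In Section \ref{local} we study the optimality conditions near a Lebesgue point.
Almost everywhere convergence is proved in Section \ref{conv}, and intervals where the density
vanishes are treated in Section \ref{zero}.

\section{Notation, definitions and preliminaries}\label{prelim}

\subsection{Notation and definitions}

Functions and measures on $\T=\R/2\pi\mathbb{Z}$ are regarded as periodic on $\R$, and a
function $f$ is identified with $f\,dt$. Let $V_d$ be the space of real trigonometric
polynomials of degree at most $d$, viewed as entire functions. Let $V_d^+$ be the cone of those
that are nonnegative on $\R$.

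A finite positive measure $\lambda=w\,dt+\lambda_s$ on $\T$, with $\lambda_s$ singular, is a
{\it Szeg\H{o} measure} if $\log w\in L^1$. On $[-1,1]$ the condition is
$\int\log w(x)\,(1-x^2)^{-1/2}dx>-\infty$.

\subsection*{Poisson localization}

Let $\lambda$ be a Szeg\H{o} measure on $\T$. For $z=x+iy$ with $y>0$, and a measure $\mu$, put
\[
P_z[\mu]=\frac1\pi\int_\R\frac{y\,d\mu(t)}{|t-z|^2}
=\frac1{2\pi}\int_\T\frac{\sinh y\;d\mu(t)}{\cosh y-\cos(t-x)}
=\sum_k\hat\mu(k)e^{ikx-|k|y},
\]
and $\mu_+(z)=\sum_{k\ge1}\hat\mu(k)e^{ikz}$. Define
\[
\langle f,g\rangle_z=P_z[fg\lambda],\quad \|f\|_z^2=P_z[|f|^2\lambda],\quad
w_z=\exp P_z[\log w],\quad e_{d,z}(t)=e^{id(t-x)}.
\]
Let $D$ be an outer function with $|D|^2=w$. Then $|D(z)|^2=w_z$ and
$P_z[|D-D(z)|^2]=P_z[w]-w_z$.

\begin{lem}\label{basic}
Let $f\in V_d$ and $z=x+iy$. Then
\begin{gather}
\max\{|f(x)|,|f(z)|\}\le e^{dy}\exp P_z[\log|f|]\le e^{dy}w_z^{-1/2}\|f\|_z,\label{point}\\
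\big|w_ze^{-dy}f(z)-\langle f,e_{d,z}\rangle_z\big|\le(P_z[\lambda]-w_z)^{1/2}\|f\|_z.\label{repr}
\end{gather}
If $d\ge1$ and $h$ is a real measure with $\hat h(k)=0$ for $|k|<d$, then
\begin{equation}\label{pair}
P_z[fh]=2\re\big(f(z)h_+(z)\big),\qquad |h_+(z)|\le\frac{P_z[|h|]}{2\sinh dy}.
\end{equation}
\end{lem}
\begin{proof}
The first bound on $f(z)$ holds because $\log|e^{idz}f(z)|$ is subharmonic. For $f(x)$, write
$|f(t)|=c\prod_j|1-b_je^{it}|$ with at most $2d$ factors and $|b_j|\le1$, and use
$|1-b|\le e^{y/2}|1-e^{-y}b|$ for $|b|\le1$. The last inequality in (\ref{point}) is Jensen's.

Since $e_{d,z}fD\in H^2$, we have $w_ze^{-dy}f(z)=P_z[e_{d,z}fD\overline{D(z)}]$. Subtracting
$\langle f,e_{d,z}\rangle_z$ and applying the Cauchy--Schwarz inequality gives (\ref{repr}).

Finally, $fh=2\re(fh_+)$ as distributions, and $fh_+$ has no negative frequencies. This gives
the identity in (\ref{pair}). The inequality follows from
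$P_z[\overline{e_{d,z}}\,h]=e^{dy}h_+(z)+e^{-dy}\overline{h_+(z)}$.
\end{proof}

\subsection{Problem statement}

Let $\Omega=[-1,1]$ with algebraic polynomials, or $\Omega=\T$ with trigonometric polynomials.
For real $u\in L^2(\lambda)$, let $u_d$ and $u_d^+$ be the unique solutions of
\[
\min_{\deg p\le d}\int_\Omega(u-p)^2d\lambda\qquad\mbox{and}\qquad
\min_{\deg p\le d}\Big\{\int_\Omega(u-p)^2d\lambda\ :\ p\ge0\mbox{ on }\Omega\Big\}.
\]
On $[-1,1]=\{1-x^2\ge0\}$, the Markov--Luk\'acs theorem shows that the second problem is
exactly the semidefinite program with Putinar certificate of \cite[\S3.2]{hlm}.

\begin{thm}\label{main}
Let $\lambda$ be a Szeg\H{o} measure on $\Omega$, let $u\in L^2(\lambda)$, and let
$J\subset\Omega$ be an open interval.
\begin{itemize}
\item[(i)] If $u\ge0$ on $\Omega$ and $\log u$ is Lebesgue integrable on $J$, then $u_d^+\to u$
almost everywhere on $J$.
\item[(ii)] $u_d\to u$ almost everywhere on $\Omega$.
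\item[(iii)] If $u\ge0$ on $\Omega$, $u=0$ on $J$, and $\lambda$ is given on $J$ by a positive,
locally H\"older density, then $u_d^+\to0$ uniformly on compact subsets of $J$.
\end{itemize}
\end{thm}

Egorov's theorem then gives the following.

\begin{cor}
Let $\lambda$ be Lebesgue measure on $\Omega$ and $0\le u\in L^2$. Suppose that almost every
point has a neighborhood on which either $\log u$ is integrable or $u=0$. Then the whole sequence
$(u_d^+)$ converges to $u$ almost everywhere and almost uniformly.
\end{cor}

It suffices to prove the theorem on $\T$. Indeed, the substitution $x=\cos t$ turns a Szeg\H{o}
measure on $[-1,1]$ into an even Szeg\H{o} measure on $\T$, and it preserves the hypotheses on
compact subintervals of $J$. The trigonometric minimizers are even by uniqueness, so they are
the algebraic minimizers evaluated at $\cos t$.

From now on $\Omega=\T$. We put $\C_d=V_d^+$ in the constrained case and $\C_d=V_d$ in the
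unconstrained case. We write $p_d$ for the projection of $u$ onto $\C_d$ in $L^2(\lambda)$. By
density, $p_d\to u$ in $L^2(\lambda)$.

\subsection{Two lemmas from potential theory}

For a half-open dyadic interval $I\subset\R$, let $R_I=\overline I\times[|I|/2,|I|]$, and let
$z_I$ be the midpoint of the top side of $R_I$. Let $Q_I$ be the interior of
$3I\times[|I|/4,2|I|]$. By Harnack's inequality, the Poisson kernels of any two points of $Q_I$
are comparable. If $W$ is holomorphic and nonzero on $Q_I$ with $|\arg W|\le\theta\le1$, then
\begin{equation}\label{grad}
|(\log W)'|\le C_0\theta/|I|\quad\mbox{on }R_I,
\end{equation}
with $C_0$ absolute. A {\it tree} with root $I_0$ is a finite set of dyadic subintervals of
$I_0$ which contains, with $I$, all dyadic intervals between $I$ and $I_0$.

\begin{lem}\label{saw}
There are absolute constants $\theta_0,C>0$ with the following property. Let $\mathcal T$ be a
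tree with root $I_0$, and let $W$ be holomorphic and nonzero on $\bigcup_{I\in\mathcal T}Q_I$
with $|\arg W|\le\theta_0$. Then the union of the $I\in\mathcal T$ with
$\max_{R_I}|W|>A|W(z_{I_0})|$ has measure at most $C|I_0|/A$.
\end{lem}
\begin{proof}
Delete from $\mathcal T$ all proper subintervals of the maximal such $I$. The boundary of
$\bigcup R_I$ then has a top edge, lower edges $L\times\{|L|\}$ where the intervals $L$
partition $I_0$, and vertical edges. Let $S_0$ and $S$ be the integrals of $\re W$ over the top
edge and over all lower edges.

Each vertical edge descends from an endpoint $\zeta$ of a horizontal edge of length
$\im\zeta$. Along it, $|W|\le C|W(\zeta)|(\im\zeta/y)^{1/2}$ by (\ref{grad}), if $\theta_0$ is
small. So the integral of $|\im W|$ over all vertical edges is at most $C\theta_0(S+S_0)$. The
real part of Cauchy's theorem gives $S-S_0\le C\theta_0(S+S_0)$, whence
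$S\le2S_0\le C|I_0||W(z_{I_0})|$. Each maximal interval $I$ contributes at least
$cA|I||W(z_{I_0})|$ to $S$.
\end{proof}

The next lemma will let us compare minimizers of different degrees.

\begin{lem}\label{compare}
Let $z_1=x+iy_1$, and let $m,k\ge0$ be integers with $ky_1\le1\le my_1$. Let $f\in V_{m+k}$ and
$r\in L^2(\lambda)$, and let $g$ be a real measure with $\hat g(j)=0$ for $|j|<m$. Suppose that
$fg\ge f(f-r)\lambda$ on $(x-y_1,x+y_1)$, and that
\[
\|f\|_{z_1}+\|r\|_{z_1}+P_{z_1}[|g|]+P_{z_1}[\log^-w]\le A.
\]
If $f(z)=0$ at $z=x+iy$ with $0<y\le y_1$, then $\|f\|_z\le\|r\|_z+C(A)\sqrt{y/y_1}$.
\end{lem}
\begin{proof}
Consider the harmonic function
$U(\zeta)=P_\zeta[f(f-r)\lambda]-2\re(f(\zeta)g_+(\zeta))$. As $fg_+$ has only finitely many
negative frequencies, $P_\zeta[fg]-2\re(fg_+)(\zeta)$ tends to zero at the real axis. Hence
$\limsup U\le0$ at every point of $(x-y_1,x+y_1)$. So $s=\max(U,0)$, extended by zero, is
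subharmonic in the disc $|\zeta-x|<y_1$.

At height $\eta>0$ in this disc we have $P_\zeta\le C(y_1/\eta)P_{z_1}$. By (\ref{point}) and
(\ref{pair}), $s\le C(y_1/\eta)^3\exp P_\zeta[\log^-w]$. Rescale the disc to radius one. The
Poisson kernel is locally in $L^{3/2}$ for area measure, so Minkowski's inequality gives
$\iint(\log^+s)^{3/2}\le C(A)$.

We now use an argument of Domar \cite{domar}. Let $A_j$ be the area of
$\{e^{j-1}<s\le e^{j+1}\}$. If $s(\zeta)\ge e^j$, the sub-mean inequality gives a point within
distance $2\sqrt{A_j}+2^{-j}$ of $\zeta$ where $s>e^{j+1}$. By the Cauchy--Schwarz inequality,
$\sum_{j\ge j_0}\sqrt{A_j}\le C(A)j_0^{-1/4}$. Since $s$ is locally bounded, it follows that
$s\le C(A)$ on the disc of half the radius.

As $s$ vanishes on the diameter, the maximum principle gives $U(z)\le C(A)y/y_1$ for
$y\le y_1/4$. Since $U(z)=\|f\|_z^2-\langle f,r\rangle_z$, the claim follows. For $y>y_1/4$ it
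follows from Harnack's inequality.
\end{proof}

\section{The optimality conditions near a point}\label{local}

\subsection{Stationary polynomials}

Let $v\in L^2(\lambda)$ and $d\ge1$. We say that $p\in\C_d$ is {\it stationary}, and write
$p\in\St_d(v)$, if it comes with a measure $\nu\ge0$ such that
\[
p\,\nu=0\qquad\mbox{and}\qquad h:=(p-v)\lambda-\nu\quad\mbox{has }\hat h(k)=0\mbox{ for }|k|<d.
\]
In the unconstrained case we require $\nu=0$. These are the optimality conditions with the
equation for the top frequency left out. The {\it amplitude} and the {\it dual amplitude} of
$p$ at a point $z$ of height $y$ are
\[
a_p(z)=e^{-dy}p(z),\qquad\gamma_p(z)=e^{dy}h_+(z).
\]

\begin{lem}\label{kkt}
We have $p_d\in\St_d(u)$. If $p\in\C_d$ and $c\in\mathbb{C}$ satisfy
$\langle p-v,f-p\rangle_z\ge2\re(c\,(f-p)(z))$ for all $f\in\C_d$, then $p\in\St_d(v)$ with
$h_+(z)=c$.
\end{lem}
\begin{proof}
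The functional $f\mapsto\langle p-v,f\rangle_z-2\re(cf(z))$ is nonnegative on $\C_d$ and
vanishes at $p$. By the Riesz extension theorem it equals $P_z[f\nu]$ for some $\nu\ge0$ with
$p\nu=0$, and $\nu=0$ if $\C_d=V_d$. Thus $P_z[fh]=2\re(cf(z))$ on $V_d$. Taking
$f=(\cosh y-\cos(t-\re z))g$ with $g\in V_{d-1}$ gives $\int g\,dh=0$. Then (\ref{pair}) gives
$h_+(z)=c$. For $p_d$, apply the extension theorem to $f\mapsto\int(p_d-u)f\,d\lambda$.
\end{proof}

Let $p\in\St_d(v)$ and $\tilde p\in\St_{\tilde d}(\tilde v)$, and put $f=p-\tilde p$. As
$p\tilde\nu+\tilde p\nu\ge0$,
\begin{equation}\label{mono}
f\,(h-\tilde h)\ge f\,\big(f-(v-\tilde v)\big)\lambda.
\end{equation}
Moreover $P_z[\nu]=P_z[(p-v)\lambda]-2\re h_+(z)$. So (\ref{pair}) yields
\begin{equation}\label{mass}
P_z[|h|]\le3\|1\|_z\|p-v\|_z\qquad\mbox{if }dy\ge2\mbox{ or }h_+(z)=0.
\end{equation}

\subsection{Almost linear behavior at Lebesgue points}

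For Theorem \ref{main}(i), let $v=u$ on $J$ and $v=1$ elsewhere, so that $\log v\in L^1(\T)$.
For (ii), let $v=u$ and $J=\T$. By the theorems of Lebesgue and Egorov, it suffices to prove
convergence almost everywhere on a compact set $F\subset J\cap[0,2\pi]$ with the following
properties. The functions $u$ and $\log w$, and in case (i) also $\log u$, are bounded on $F$.
Moreover, uniformly for $x\in F$ as $y\to0$,
\begin{equation}\label{leb}
\|v-u(x)\|_{x+iy}+P_{x+iy}\Big[|\lambda-w(x)dt|+\Big|\log\frac w{w(x)}\Big|
+\Big|\log\frac v{u(x)}\Big|\Big]\to0,
\end{equation}
where the last term is omitted in case (ii).

Until the end of Section \ref{conv}, the constants $C,c>0$ may depend on $\lambda,u,J,F$, and
$I$ denotes a dyadic interval of length at most one that meets $F$. For $z$ within bounded
hyperbolic distance of $Q_I$, the quantities $\|1\|_z$, $\|v\|_z$, $w_z^{\pm1}$ and
$P_z[\log^-w]$ are at most $C$, and $\|u-v\|_z\le C\sqrt{|I|}$. We call $(I,d)$
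{\it $\delta$-regular} if $|I|\le\delta$ and $d|I|\ge1/\delta$.

\begin{lem}\label{chart}
Let $\delta$ be small and $(I,d)$ be $\delta$-regular. Let $x\in I\cap F$, let $z\in Q_I$ have
height $y$, and let $|a|\le\delta$. Then there is $\ell=u(x)+2\re(\bar b\,e_{d,z})$ with
$e^{-dy}\ell(z)=a$ and $|b|\le C(|a|+e^{-dy})$. There is also $p\in\St_d(v)$ with $a_p(z)=a$.
Every $p\in\St_d(v)\cup\St_d(u)$ with $a_p(z)=a$ satisfies
\[
\|p-\ell\|_z\le\omega(|I|),
\]
where $\omega$ is a fixed function with $\omega(0+)=0$.
\end{lem}
\begin{proof}
The equation for $b$ is $b+\bar be^{-2dy}+u(x)e^{-dy}=a$. Its solution is small, so $\ell$ is
interior to $\C_d$. Hence the problem of minimizing $\|f-v\|_z^2$ over $f\in\C_d$ with
$f(z)=\ell(z)$ has a Lagrange multiplier. Its solution is stationary by Lemma \ref{kkt}.

Let $p\in\St_d(v)$ with $p(z)=\ell(z)$. By (\ref{pair}),
$\langle p-\ell,p-v\rangle_z=-P_z[\ell\nu]\le0$. Thus
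$\|p-\ell\|_z^2\le\langle p-\ell,v-\ell\rangle_z$, and (\ref{repr}) gives
\[
\|p-\ell\|_z\le\|v-u(x)\|_z+2|b|(P_z[\lambda]-w_z)^{1/2}.
\]
The same holds with $u$ in place of $v$. Now use (\ref{leb}).
\end{proof}

In the constrained case we must know that a stationary polynomial which is close to a constant
in mean square is also close to it in geometric mean. This is where $\log v\in L^1$ is used.

\begin{lem}\label{logs}
In case (i), let $p\in\St_d(v)$, $x\in F$, $u_0=u(x)$ and $w_0=w(x)$. Put
\[
B(\zeta)=P_\zeta\Big[|p-u_0|\lambda+|\lambda-w_0dt|+\Big|\log\frac w{w_0}\Big|
+\Big|\log\frac v{u_0}\Big|\Big],\qquad L(\zeta)=P_\zeta\Big[\log^-\frac p{u_0}\Big].
\]
If $d\,\im z\ge1$, then $L(z)\to0$ as $B(z)\to0$, uniformly in $p$, $d$, $x$ and $z$.
\end{lem}
\begin{proof}
For $\zeta=t+i\eta$ write $n=d\eta$. We claim that there is a constant $K$, and for each
$\tau\in(0,1)$ a number $\beta\in(0,1)$, such that
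\begin{equation}\label{dich}
n\ge\tau\ \mbox{ and }\ L(\zeta)\ge Kn\quad\Longrightarrow\quad B(\zeta)>\beta n.
\end{equation}
Suppose instead that $B(\zeta)\le\beta n$. Since
$\log^+(p/u_0)\le C|pw-u_0w_0|+|\log(w/w_0)|$, inequality (\ref{point}) and Harnack's inequality
give
\[
\log(p(s)/u_0)\le n+CB(\zeta)-cL(\zeta)\le-n\qquad\mbox{for }|s-t|\le9\eta,
\]
once $K$ is fixed large enough.

Stationarity implies $\int fp\,d\lambda\ge\int fv\,d\lambda$ for $f\in V_{d-1}^+$. If $\eta>1$,
the choice $f=1$ shows that $n$ is bounded. If $\eta\le1$ and $n\ge2$, take
\[
f(s)=\Big(\frac{\sin(m(s-t)/2)}{m\sin((s-t)/2)}\Big)^{2\lfloor n/2\rfloor},
\qquad m=\lceil1/\eta\rceil.
\]
Its degree is less than $d/2$, and $f\le1$. Moreover $f\ge e^{-n/5}$ for $|s-t|\le\eta$, and
$f\le Ce^{-n}\eta^2/(s-t)^2$ for $9\eta\le|s-t|\le\pi$. With Jensen's inequality on the left,
\[
c\,e^{-n/5-CB(\zeta)}\le\frac1\eta\int fvw\,ds\le\frac1\eta\int fp\,d\lambda
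\le Ce^{-n}(1+B(\zeta)).
\]
For small $\beta$ this forces $n\le n_0$, with $n_0$ independent of $\tau$ and $\beta$. But
$p\le e^{-\tau}u_0$ on $[t-\eta,t+\eta]$ implies $B(\zeta)\ge c\tau$. This is a contradiction
if $\beta n_0<c\tau$, and (\ref{dich}) is proved.

On the boundary of the open set $\{n>\tau,\ L<Kn\}$ we have $L\le K\tau+KB/\beta$ by
(\ref{dich}). Both sides are bounded and harmonic on this set, so the inequality holds
throughout it. If $B(z)\le\beta$, then $z$ belongs to the set, again by (\ref{dich}). As $\tau$
is arbitrary, the lemma follows.
\end{proof}

The next result is the main local estimate. It says that the dual amplitude is an almost
conjugate-linear function of the amplitude, even for arbitrarily small increments.

\begin{prop}\label{conf}
For every $\kappa>0$ and all small enough $\delta$ the following holds. Let $(I,d)$ be
$\delta$-regular, and let $p,\tilde p\in\St_d(v)$ each have amplitude of modulus at most
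$\delta$ at some point of $Q_I$. Then for all $z\in Q_I$,
\[
\gamma_p(z)-\gamma_{\tilde p}(z)=(1+\theta)\,w_z\,\overline{\big(a_p(z)-a_{\tilde p}(z)\big)}
\qquad\mbox{with }|\theta|\le\kappa.
\]
\end{prop}
\begin{proof}
Here $o(1)$ tends to zero with $\delta$, uniformly in everything else. Fix $x\in I\cap F$ and
put $u_0=u(x)$. By Lemma \ref{chart} and Harnack's inequality, $\|p-u_0\|_z$ and
$\|\tilde p-u_0\|_z$ are $o(1)$.

For each $\sigma\in\mathbb{C}$ with $|\sigma|=1$, we first find $g\in V_d$ with
\begin{equation}\label{test}
g\nu=g\tilde\nu=0,\qquad\|g-\re(\sigma e_{d,z})\|_z=o(1).
\end{equation}
In case (ii) take $g=\re(\sigma e_{d,z})$. In case (i) use the Fej\'er--Riesz theorem to write
$p=|q|^2$ and $\tilde p=|\tilde q|^2$, where $q,\tilde q$ are outer polynomials in $e^{it}$ of
degree at most $d$. Put
\[
G=\frac{q\tilde q}{q(z)\tilde q(z)},\qquad g=\re(\sigma e_{d,z}\overline G)\in V_d.
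\]
Then $g$ vanishes at the real zeros of $p\tilde p$. By Lemma \ref{logs} and (\ref{leb}),
$|q(z)|^2=\exp P_z[\log p]\ge u_0-o(1)$. Hence
\[
P_z\big[|qD-q(z)D(z)|^2\big]=P_z[pw]-|q(z)|^2w_z=o(1).
\]
Also $P_z[|D-D(z)|^2]=o(1)$. So $q/q(z)\to1$ in measure for $P_z\,dt$, and by (\ref{leb}) also
for $P_z\lambda$. The same holds for $\tilde q$. Since
$|G-1|^2\le C(1+(p-u_0)^2+(\tilde p-u_0)^2)$, we get $\|G-1\|_z=o(1)$. This proves (\ref{test}).

Let $f=p-\tilde p$, and let $a$ and $\gamma$ be the differences of the amplitudes and of the
dual amplitudes at $z$. By (\ref{mono}), (\ref{pair}) and (\ref{point}),
\begin{equation}\label{herg}
\|f\|_z^2\le2\re(a\gamma)\le C\|f\|_z|\gamma|.
\end{equation}
By (\ref{test}) and (\ref{pair}),
$\langle f,g\rangle_z=P_z[g(h-\tilde h)]=2\re(e^{-dy}g(z)\gamma)$. The left side is
$w_z\re(\sigma a)+o(1)|\gamma|$ by (\ref{repr}) and (\ref{herg}). The right side is
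$\re(\bar\sigma\gamma)+o(1)|\gamma|$ by (\ref{point}). Taking $\sigma=1$ and $\sigma=i$ gives
$|\gamma-w_z\bar a|\le o(1)|\gamma|$.
\end{proof}

\section{Almost everywhere convergence}\label{conv}

We fix a small absolute constant $\kappa$, subject to two conditions stated below. We then fix
a power of two $\delta$ for which Lemma \ref{chart} and Proposition \ref{conf} hold. All
intervals $I$ now have length at most $\delta$. The parameter $\eps$ ranges over the numbers
$\eps_j=2^{-10^j}$ with $j$ sufficiently large, and $\Lambda=\eps^{-12}$.

Let $p_{z,d}$ be the projection of $v$ onto $\C_d$ for the norm $\|\cdot\|_z$, and put
$E_z(d)=\|v-p_{z,d}\|_z^2$. By Lemma \ref{kkt}, for $d\ge1$ the polynomial $p_{z,d}$ is
stationary and has dual amplitude zero at $z$. We call a pair $(I,d)$ {\it light} if
\[
d|I|>\Lambda\qquad\mbox{and}\qquad|a_{p_{z,d}}(z)|\le\eps\quad\mbox{for all }z\in Q_I,
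\]
and {\it heavy} otherwise. Light pairs are $\delta$-regular. A set of pairs {\it $A$-covers}
$(I,d)$ if it contains some $(I_0,\xi)$ with $I\subset I_0$ and $|d-\xi||I|\le A$. It then also
$A$-covers $(I',d)$ for every $I'\subset I$.

\subsection{Few degrees are heavy}

\begin{prop}\label{bessel}
There is a finite set of pairs $(I_0,\xi)$ which $\Lambda$-covers every heavy pair and satisfies
$\sum|I_0|\le C\eps^{-16}\log(1/\eps)$.
\end{prop}
\begin{proof}
{\it Step 1: selection.} The pairs $(I_0,0)$ with $|I_0|=\delta$ cover those with
$d|I|\le\Lambda$. Consider any other heavy pair $(I,d)$, and choose $z\in Q_I$ with
$|a_{p_{z,d}}(z)|>\eps$. Put $y=\im z$ and $k=k(z)=\lceil1/(\eps y)\rceil$. For $f\in V_d$ and
$g\in V_{d-k}$, (\ref{point}) gives
\begin{equation}\label{drop}
e^{-dy}|f(z)|\le C\|f-g\|_z+Ce^{-ky}\|g\|_z.
\end{equation}
The cones are nested and convex, so $\|p_{z,d}-p_{z,d-k}\|_z^2\le E_z(d-k)-E_z(d)$. By
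(\ref{drop}) this difference is at least $c\eps^2$. The Poisson kernel changes by a factor
$1+O(\eps^3)$ on the disc $|\zeta-z|\le\eps^3y$, so on this disc
\begin{equation}\label{window}
E_\zeta(d-k)-E_\zeta(d)\ge\eps^3.
\end{equation}
We call it the disc of the pair, and we call the integer interval $(d-k,d]$ its window. There
are finitely many such pairs. Indeed, $E_z(0)\to0$ as $|I|\to0$, and for fixed $I$ we have
$E_z(d)\to0$ uniformly on $Q_I$ as $d\to\infty$.

Go through these pairs in order of decreasing $|I|$. Keep $(I,d)$ unless a pair $(I',d')$ kept
earlier has ${\rm dist}(I,I')\le\Lambda|I'|$ and $|d-d'||I|\le\Lambda$. Distinct kept pairs
satisfy
\begin{equation}\label{sep}
{\rm dist}(I,I')\le\Lambda\max(|I|,|I'|)\quad\Longrightarrow\quad
|d-d'|>\Lambda/\min(|I|,|I'|).
\end{equation}
For each kept $(I',d')$, take all $(I_0,d')$ with $|I_0|=|I'|$ and
${\rm dist}(I_0,I')\le\Lambda|I'|$. This completes the cover. It remains to show that the kept
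pairs satisfy $\sum|I|\le C\eps^{-4}\log(1/\eps)$.

{\it Step 2: the energy of a block of degrees.} Let $z,z'$ lie in any of the discs, and let
$0\le\alpha<\beta$ be integers. Let $p=p_{z,\beta}$, with measures $\nu$ and $h$, and let
$g=p_{z,\alpha}$. To $z$ and the block $(\alpha,\beta]$ attach the positive measures
\[
\mu=(g-p)^2\lambda+2g\nu,\qquad\sigma=g^2\lambda+|h|.
\]
By (\ref{mass}), $P_z[\sigma]\le C$. For $f\in\C_\beta$ we have
\[
(f-v)^2\lambda-(p-v)^2\lambda=(f-p)^2\lambda+2f\nu+2(f-p)h.
\]
Since $h_+(z)=0$, the choice $f=g$ gives
\begin{equation}\label{block1}
P_z[\mu]=E_z(\alpha)-E_z(\beta).
\end{equation}
Suppose that $\beta'=\beta-k(z')>\alpha$. Subtract the identity for $f=p_{z',\beta'}$ from the
identity for $g$, and use (\ref{point}) and (\ref{pair}). As $g-f\in V_{\beta'}$, we obtain
\begin{equation}\label{block2}
\begin{split}
E_{z'}(\alpha)-E_{z'}(\beta')&\le P_{z'}[\mu]+2P_{z'}[(g-f)h]\\
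&\le P_{z'}[\mu]+Ce^{-1/\eps}(1+P_{z'}[\sigma])^2.
\end{split}
\end{equation}

{\it Step 3: counting.} Run a Brownian motion, killed on $\R$, from any point of the upper
half-plane. Take any subfamily of the kept pairs, and list its members in the order in which
their discs are first hit, breaking ties by a fixed rule. For the $i$th member let $d_i$ be the
degree, $Z_i$ the hitting point, $Y_i=\im Z_i$ and $k_i=k(Z_i)$. Its window has length at most
$2k_i$. Put $n=\eps^{-4}$. We show that the list reaches length $n$ with probability at most
$1/2$.

Let $N$ be an integer so large that no window comes within $3n\max k$ of it, the maximum being
taken over all discs. Let $U_1$ be $\{1,\dots,N\}$ minus the first window. At the $i$th hit,
form $U_i'$ by deleting the top $k_i$ elements of each maximal block of consecutive integers in
$U_{i-1}$. Shorter blocks disappear. Then form $U_i$ by deleting the $i$th window from $U_i'$.
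The set $U_i$ has at most $i+1$ blocks. Let $\mu_i$ be the sum of the measures $\mu$ attached
to $Z_i$ and these blocks. By (\ref{block1}),
\[
M_i:=P_{Z_i}[\mu_i]=\sum_{m\in U_i}\big(E_{Z_i}(m-1)-E_{Z_i}(m)\big)\in[0,C].
\]

Let $\mathcal G_i$ be the event that the list reaches length $i$ and that:
\begin{itemize}
\item $|Z_{l'}-Z_l|\le\eps^{-6}Y_l$ for all $l<l'\le i$;
\item $P_{Z_{l+1}}[\sigma]\le\Lambda$ for all $l<i$ and all $\sigma$ attached to $Z_l$ and a
block of $U_l$.
\end{itemize}
A Brownian motion at height $Y$ moves a distance $AY$ before hitting $\R$ with probability at
most $C/A$. Positive harmonic functions are supermartingales along its path. So the probability
that the list reaches length $n$ while $\mathcal G_n$ fails is at most
$Cn\eps^6+Cn^2/\Lambda\le C\eps^2$.

Every element of $\{1,\dots,N\}\setminus U_i'$ lies within $3(k_1+\dots+k_i)$ of one of
$d_1,\dots,d_{i-1},N$. On $\mathcal G_i$ with $i\le n$, we have $Y_i\le2\eps^{-6}Y_l$ for $l<i$,
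so this distance is at most $C\eps^{-11}/Y_i$. On the other hand, (\ref{sep}) gives
$|d_i-d_l|\ge c\eps^{-12}/Y_i$. Hence the $i$th window lies in $U_i'$. Summing (\ref{block2})
over the blocks of $U_{i-1}$ and using (\ref{window}), we find that on $\mathcal G_i$
\[
M_i\le P_{Z_i}[\mu_{i-1}]+Cne^{-1/\eps}\Lambda^2-\eps^3\le P_{Z_i}[\mu_{i-1}]-\eps^3/2.
\]
By optional stopping,
\[
\mathbb{E}[M_i1_{\mathcal G_i}]\le\mathbb{E}[M_{i-1}1_{\mathcal G_{i-1}}]
-\tfrac12\eps^3\,\mathbb{P}(\mathcal G_i).
\]
Summing over $2\le i\le n$ gives $\mathbb{P}(\mathcal G_n)\le C\eps$, which proves the bound
$1/2$.

By the strong Markov property, at least $jn$ discs are hit with probability at most $2^{-j}$.
The expected number of hits is therefore at most $2n$. Start the motion at height one above a
point of $F$. Comparison with the Green function of the half-plane shows that it hits the disc
of $(I,d)$ with probability at least $c|I|/\log(1/\eps)$. This gives the required bound.
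\end{proof}

We add some pairs to take care of the starting point of the descent. Put
$E(d)=\int(u-p_d)^2d\lambda$. Call $d$ {\it exceptional} for $\eps$ if $d\le\eps^{-3}$ or
$E(d-\eps^{-3})-E(d)>\eps^5$. Since $E$ is nonincreasing, there are at most $C\eps^{-8}$
exceptional degrees. For the others, apply (\ref{drop}) to $p_d$ and $p_{d-k}$ with
$k=\eps^{-3}$ and $y=\eps^2$. Since $\|\cdot\|_z\le Cy^{-1/2}\|\cdot\|_{L^2(\lambda)}$,
\begin{equation}\label{start}
|a_{p_d}(x+i\eps^2)|\le\eps\qquad\mbox{if $x\in F$ and $d$ is not exceptional.}
\end{equation}
Let $\F(\eps)$ consist of the pairs of Proposition \ref{bessel} and of all $(I_0,d)$ with
$|I_0|=\delta$ and $d$ exceptional. This is a finite set, and
\begin{equation}\label{total}
\sum_{(I_0,\xi)\in\F(\eps)}|I_0|\le\eps^{-17}.
\end{equation}

\subsection{Stationary polynomials of one fixed degree}

Proposition \ref{conf} provides holomorphic functions with small argument. Under its
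hypotheses, on $Q_I$,
\begin{equation}\label{W2}
W_{p,\tilde p}:=(p-\tilde p)(h_+-\tilde h_+)=(1+\theta)\,w_z|a_p-a_{\tilde p}|^2,
\qquad|\theta|\le\kappa.
\end{equation}
By (\ref{herg}) this function has no zeros if $p\ne\tilde p$. If $(I,d)$ is light, we may also
apply the proposition at each $z$ with $\tilde p=p_{z,d}$. This gives
$|a_p\gamma_p-w_z|a_p|^2|\le\kappa w_z|a_p|^2+C\eps|a_p|$. Therefore, on $Q_I$,
\begin{equation}\label{W1}
W_p:=p\,h_++\eps^{3/2}=(1+\theta)N_p^2,\qquad|\theta|\le2\kappa,
\end{equation}
where $N_p(z)=(w_z|a_p(z)|^2+\eps^{3/2})^{1/2}$.

Let $(I_0,\xi)$ be light, and let $\mathcal B$ be the square $|\re b|,|\im b|\le\eps^{1/5}$. For
$b\in\mathcal B$, use Lemma \ref{chart} to choose $p^b\in\St_\xi(v)$ with amplitude $b$ at
$z_{I_0}$. Put $\Phi_z(b)=a_{p^b}(z)$. By (\ref{herg}) and (\ref{W2}) at $z_{I_0}$, the
polynomial $p^b$ depends continuously on $b$.

\begin{prop}\label{flow}
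There is a set $X\subset I_0$ with $|X|\le\eps^{200}|I_0|$ and the following property. Suppose
that $I\subset I_0$ is not contained in $X$, and that $(I',\xi)$ is light whenever
$I\subset I'\subset I_0$. Then for all $z\in R_I$ and $b,b'\in\mathcal B$,
\begin{equation}\label{holder}
|\Phi_z(0)|\le\eps^{1/2},\qquad|b-b'|^2\le|\Phi_z(b)-\Phi_z(b')|\le|b-b'|^{1/2}.
\end{equation}
\end{prop}
\begin{proof}
Let $\mathcal T$ consist of the $I\subset I_0$ such that, whenever $I\subset I'\subset I_0$, the
pair $(I',\xi)$ is light and $|\Phi_{z_{I'}}|\le\delta$ on $\mathcal B$. This is a tree.
Identities (\ref{W2}) and (\ref{W1}) hold for all $p^b$ on $Q_I$, for $I\in\mathcal T$.

Put $r=20000$. Our first condition on $\kappa$ is $3r\kappa\le\theta_0$. Lemma \ref{saw} then
applies to $W^r$ and $W^{-r}$, for each of these functions $W$. So the $I\in\mathcal T$ for
which $|W(z)/W(z_{I_0})|$ leaves $[1/A,A]$ on $R_I$ cover a set of measure at most
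$CA^{-r}|I_0|$.

Apply this to $W_{p^0}$ with $A=\eps^{-1/4}$. For every $m$ with $2^{-m}\le\eps^{1/5}$, apply
it with $A=2^{m/10}$ to $W_{p^b,p^{b'}}$, for all distinct $b,b'$ in the grid
$\mathcal B_m=\mathcal B\cap2^{-m}(\mathbb{Z}+i\mathbb{Z})$. There are at most $C2^{4m}$ such
pairs. The union $X$ of all the resulting sets has measure at most $\eps^{200}|I_0|$.

Let $I\in\mathcal T$ not be contained in $X$, and let $z\in R_I$. Then
$|\Phi_z(0)|^2\le C\eps^{5/4}$, and for distinct $b,b'\in\mathcal B_m$,
\[
c\,2^{-m/20}\le\frac{|\Phi_z(b)-\Phi_z(b')|}{|b-b'|}\le C\,2^{m/20}.
\]
By continuity and summation over the finer grids, replacing any $b\in\mathcal B$ by a nearest
point of $\mathcal B_m$ changes $\Phi_z(b)$ by at most $C2^{-19m/20}$. For arbitrary $b,b'$ at
distance $s>0$, choose $2^{-m}$ comparable to $s^2$. Then
\[
cs^{1.1}-Cs^{1.9}\le|\Phi_z(b)-\Phi_z(b')|\le Cs^{0.9}.
\]
Since $s\le3\eps^{1/5}$, this gives (\ref{holder}).

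Finally, (\ref{holder}) implies $|\Phi_z|\le\delta$ on $\mathcal B$, and $R_I$ contains $z_{I'}$
for both halves $I'$ of $I$. So each half with $(I',\xi)$ light belongs to $\mathcal T$. By
induction, every $I$ as in the statement belongs to $\mathcal T$.
\end{proof}

By (\ref{holder}) and invariance of domain, $\Phi_z$ maps any closed disc in $\mathcal B$ with
center $b$ and radius $s$ onto a set containing the closed disc with center $\Phi_z(b)$ and
radius $s^2$.

\subsection{Following the minimizer to the boundary}

For $x\in F$ and a power of two $y$, let $I(y)$ be the dyadic interval of length $y$ containing
$x$. All heights in this subsection are powers of two. We say that $d$ is {\it $\eps$-caught at
height $y$} if $\F(\eps)$ $2\eps^{-12}$-covers $(I(y),d)$. This holds whenever
$dy\le2\eps^{-12}$, because of the pairs $(I_0,0)$.

\begin{prop}\label{level}
There is a set $X(\eps)$ of measure at most $\eps$ with the following property. Let
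$x\in F\setminus X(\eps)$ and $y'\le\eps^2$. Suppose that $d\ge1$ is $\eps^{10}$-caught at
height $y'$, and that $|a_{p_d}(x+iy')|\le\eps$. Let $y''\le y'$ be the largest height at which
$d$ is $\eps$-caught. Then
\[
|a_{p_d}(x+iy'')|\le\eps^{1/10}.
\]
\end{prop}
\begin{proof}
Throughout, ``light'' refers to $\eps$. Let $X(\eps)$ be the union of the sets $X$ of
Proposition \ref{flow} over the light pairs in $\F(\eps^{10})$. By (\ref{total}) its measure is
at most $\eps^{200-170}$.

Choose $(I_0,\xi)\in\F(\eps^{10})$ with $I(y')\subset I_0$ and $|d-\xi|y'\le2\eps^{-120}$. Put
$y_1=\eps^{120}y'/2$ and $y_2=\eps^2y_1$, so that $|d-\xi|y_1\le1$.

{\it Step 1: from $y'$ to $\max(y'',y_2)$.} Let $\max(y'',y_2)<y\le y'$, and put $z=x+iy$ and
$z'=x+iy/2$. The pair $(I(y),d)$ is light, since $d$ is not $\eps$-caught at height $y$.
Suppose that $|a_{p_d}(z)|\le\eps^{1/2}$, and choose $p\in\St_d(v)$ with $p(z)=p_d(z)$. By
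(\ref{mono}) and (\ref{pair}), $\|p_d-p\|_z\le\|u-v\|_z\le C\eps$. So the two amplitudes at $z'$
differ by at most $C\eps$. Define $N_{p_d}$ by the same formula as $N_p$, and note that it is at
least $\eps^{3/4}$. Applying (\ref{grad}) to $W_p$, we get
\[
N_{p_d}(z')\le(1+C_1\kappa)N_{p_d}(z)
\]
with $C_1$ absolute.

There are at most $123\log_2(1/\eps)$ such steps, and initially $N_{p_d}\le2\eps^{3/4}$. Our
second condition on $\kappa$ is $(1+C_1\kappa)^{123}\le2^{1/8}$. By induction
$N_{p_d}\le2\eps^{5/8}$, and hence $|a_{p_d}|\le\eps^{1/2}$, at all heights from $y'$ down to
$\max(y'',y_2)$. If $y''\ge y_2$, we are done.

{\it Step 2: from $y_2$ to $y''<y_2$.} We claim that $(I(y),\xi)$ is light for
$y''<y\le|I_0|$. Otherwise $\F(\eps)$ would $\Lambda$-cover $(I(\bar y),\xi)$, where
$\bar y=\min(y,y_1)$. Since $|d-\xi|\bar y\le1$, the degree $d$ would be $\eps$-caught at height
$\bar y\in(y'',y']$, contrary to the choice of $y''$. Thus (\ref{holder}) holds at $x+iy$ for
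$y''\le y\le|I_0|$.

For $y''\le y\le y_2$ we construct $b_y$ with $|b_y|\le3\eps^{1/4}$ and
\[
p^{b_y}(x+iy)=p_d(x+iy).
\]
At these heights, $e^{-dy}$ and $e^{-\xi y}$ differ by a factor at most $e$. By Step 1 and
(\ref{holder}), the value $e^{-\xi y_2}p_d(x+iy_2)$ lies within $4\eps^{1/2}$ of
$\Phi_{x+iy_2}(0)$. So $b_{y_2}$ exists with $|b_{y_2}|\le2\eps^{1/4}$.

Suppose that $b_y$ is given and $y>y''$. Apply Lemma \ref{compare} with $f=p_d-p^{b_y}$, with
$g$ the difference of the two measures $h$, and with $r=u-v$, $m=\min(d,\xi)$ and $k=|d-\xi|$.
The inequality for $fg$ is (\ref{mono}). The pairs $(I(y_1),d)$ and $(I(y_1),\xi)$ are light,
and both polynomials have amplitude at most $\delta$ at $x+iy_1$. So Lemma \ref{chart} and
(\ref{mass}) provide the required bound, with $A=C$. We obtain
\[
\|p_d-p^{b_y}\|_{x+iy}\le C\sqrt{y/y_1}.
\]
By Harnack's inequality and (\ref{point}), $e^{-\xi y/2}p_d(x+iy/2)$ lies within
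$C\sqrt{y/y_1}$ of $\Phi_{x+iy/2}(b_y)$. Hence $b_{y/2}$ exists, with
$|b_{y/2}-b_y|\le C(y/y_1)^{1/4}$.

The sum of these increments over $y\le y_2$ is at most $C\eps^{1/2}$. So the bound
$|b_y|\le3\eps^{1/4}$ persists, and the construction stays inside $\mathcal B$. At height $y''$,
(\ref{holder}) gives $|a_{p_d}|\le C\eps^{1/8}\le\eps^{1/10}$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{main}(i) and (ii):}
Note that $\eps_{j+1}=\eps_j^{10}$. By the Borel--Cantelli lemma, almost every $x\in F$ lies in
only finitely many of the sets $X(\eps_j)$. Fix such an $x$, and any large $j_0$ with
$x\notin X(\eps_j)$ for all $j\ge j_0$.

Let $d$ be so large that it is not exceptional for $\eps_{j_0}$. It is exceptional for $\eps_j$
when $j$ is large enough. So there is $j_1\ge j_0$ such that $d$ is exceptional for
$\eps_{j_1+1}$ but not for $\eps_{j_1}$. Put $\eta_{j_1+1}=\eps_{j_1}^2$. At this height $d$ is
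$\eps_{j_1+1}$-caught, and the amplitude of $p_d$ is at most $\eps_{j_1}$ by (\ref{start}).

For $j=j_1,j_1-1,\dots,j_0$, let $\eta_j\le\eta_{j+1}$ be the largest height at which $d$ is
$\eps_j$-caught. Successive applications of Proposition \ref{level} give
$|a_{p_d}(x+i\eta_j)|\le\eps_{j-1}$.

Put $\eta=\eta_{j_0}$. We claim that
\[
1/\eps_{j_0}\le d\eta\le A_0,
\]
with $A_0$ independent of $d$. The upper bound holds because $\F(\eps_{j_0})$ is finite. If
$\eta=\eps_{j_1}^2$, the lower bound follows from $d>\eps_{j_1}^{-3}$. Otherwise
$\eta=\eta_j<\eta_{j+1}$ for some $j\ge j_0$. Then $d$ is not $\eps_j$-caught at height $2\eta$,
so $d\eta>\eps_j^{-12}$.

Apply Lemma \ref{chart} at $x+i\eta$, and then (\ref{point}) to $p_d-\ell$. This gives
\[
|p_d(x)-u(x)|\le C\big(\eps_{j_0-1}+e^{-1/\eps_{j_0}}\big)+Ce^{A_0}\omega(\eta).
\]
As $d\to\infty$ we have $\eta\le A_0/d\to0$, so the last term tends to zero. Since $j_0$ is
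arbitrarily large, $p_d(x)\to u(x)$. \hfill$\Box$

\section{Intervals where the density vanishes}\label{zero}

Where $u=0$ the constraint is not a small perturbation, and Proposition \ref{conf} does not
apply. We compare instead with explicit stationary polynomials.

\medskip
\noindent{\bf Proof of Theorem \ref{main}(iii):}
Let $x$ range over a compact subset of $J$, and fix $y_1$ so that the intervals $[x-y_1,x+y_1]$
stay in a compact subset of $J$. Let $\beta\in(0,1/2)$ be a H\"older exponent of $w$ there. All
constants are uniform in $x$.

For $b\in\mathbb{C}$ put $\ell_b(t)=2|b|+2\re(\bar be^{id(t-x)})\ge0$. Let $\nu_b$ give mass
$4\pi|b|/d$ to each of the $d$ equally spaced zeros of $\ell_b$, with $\nu_0=0$. Then
$\ell_b\,dt-\nu_b$ has no frequencies $k$ with $|k|<d$. Moreover
\[
e^{-dy}\ell_b(x+iy)=b+2|b|e^{-dy}+\bar be^{-2dy}.
\]
For $dy\ge2$, this map of $b$ differs from the identity by a map with Lipschitz constant less
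than $1/2$. So there is a unique $b(y)$ with $\ell_{b(y)}(x+iy)=p_d(x+iy)$.

Suppose that $2/d\le y\le y_1$ and that $b=b(y)$ satisfies $|b|\le1$. Let $h$ be the measure
attached to $p_d$, and put
\[
f=p_d-\ell_b,\qquad g=h-w(x)(\ell_b\,dt-\nu_b),\qquad
r=\ell_b\Big(\frac{w(x)}w-1\Big)1_{\{|t-x|<y_1\}}.
\]
On $(x-y_1,x+y_1)$ we have $fg=f(f-r)\lambda+\ell_b\nu+w(x)p_d\nu_b$. Lemma \ref{compare} with
$m=d$ and $k=0$, together with (\ref{mass}), gives $\|p_d-\ell_b\|_{x+iy}\le Cy^\beta$. By
(\ref{point}), $|b(y/2)-b(y)|\le Cy^\beta$ if $dy\ge4$.

Fix a small $y_*\le y_1$. Since $(p_d)$ converges in $L^2(\lambda)$, inequality (\ref{drop})
shows that $b(y_*)\to0$ as $d\to\infty$, uniformly in $x$. Halve the height repeatedly, starting
from $y_*$, until $2\le dy<4$. Along the way $|b(y)|\le|b(y_*)|+Cy_*^\beta\le1$. At the last
height, (\ref{point}) gives $p_d(x)\le4|b(y)|+Cy^\beta$. Thus
$\limsup_d\sup_xp_d(x)\le Cy_*^\beta$, and $y_*$ is arbitrarily small. \hfill$\Box$

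\section{Conclusion}

In one variable and for a Szeg\H{o} reference measure, requiring the mean squared error estimate
to be nonnegative preserves almost everywhere convergence on every interval where $\log u$ is
integrable. No subsequence has to be extracted. The same argument gives Carleson's theorem for
the orthogonal polynomials of any Szeg\H{o} measure on an interval.

Three cases are not settled here. Theorem \ref{main} says nothing about the constrained estimate
at points with no neighborhood on which $\log u$ is integrable or $u$ vanishes. Such points can
form a set of positive measure, as for the indicator of a fat Cantor set. The relaxation of
\cite{hlm} by a localizing matrix is not covered, since Lemma \ref{kkt} needs the multiplier to
be a positive measure carried by the zeros of the minimizer. Finally, in several variables the
rest of the domain no longer acts through one complex number, and the present method does not
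apply.

\begin{thebibliography}{99}
\bibitem{badkov}
V. M. Badkov. Convergence in the mean and almost everywhere of Fourier series in polynomials
orthogonal on an interval. Math. USSR-Sb. 24:223--256, 1974.
\bibitem{bessonov}
R. Bessonov, S. Denisov. Zero sets, entropy, and pointwise asymptotics of orthogonal
polynomials. J. Funct. Anal. 280(12):109002, 2021.
\bibitem{carleson}
L. Carleson. On convergence and growth of partial sums of Fourier series. Acta Math.
116:135--157, 1966.
\bibitem{domar}
Y. Domar. On the existence of a largest subharmonic minorant of a given function. Ark. Mat.
3:429--440, 1957.
\bibitem{fefferman}
C. Fefferman. Pointwise convergence of Fourier series. Ann. of Math. 98:551--571, 1973.
\bibitem{hauck}
C. Hauck, R. McClarren. Positive $P_N$ closures. SIAM J. Sci. Comput. 32(5):2603--2626, 2010.
\bibitem{hlm}
D. Henrion, J. B. Lasserre, M. Mevissen. Mean squared error minimization for inverse moment
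problems. arXiv:1208.6398, 2012.
\bibitem{kunita}
H. Kunita. {\it Stochastic Flows and Stochastic Differential Equations}. Cambridge University
Press, 1990.
\bibitem{lacey}
M. Lacey, C. Thiele. A proof of boundedness of the Carleson operator. Math. Res. Lett.
7:361--370, 2000.
\bibitem{marx}
S. Marx, E. Pauwels, T. Weisser, D. Henrion, J. B. Lasserre. Semi-algebraic approximation using
Christoffel--Darboux kernel. Constr. Approx. 54:391--429, 2021.
\bibitem{mnt}
A. M\'at\'e, P. Nevai, V. Totik. Szeg\H{o}'s extremum problem on the unit circle. Ann. of Math.
134:433--453, 1991.
\bibitem{mtt}
C. Muscalu, T. Tao, C. Thiele. A Carleson theorem for a Cantor group model of the scattering
transform. Nonlinearity 16:219--246, 2003.
\bibitem{pollard}
H. Pollard. The convergence almost everywhere of Legendre series. Proc. Amer. Math. Soc.
35:442--444, 1972.
\bibitem{poltoratski}
A. Poltoratski. Pointwise convergence of the non-linear Fourier transform. Ann. of Math.
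199:741--793, 2024.
\bibitem{zala}
V. Zala, R. M. Kirby, A. Narayan. Structure-preserving function approximation via convex
optimization. SIAM J. Sci. Comput. 42(5):A3006--A3029, 2020.
\end{thebibliography}
\end{document}
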